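# When does the classical Schwarz method for time-harmonic elastic waves converge? A sharp local criterion on two half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On two half-spaces with small overlap, the classical Schwarz method for the time-harmonic Navier equations amplifies a band of Fourier modes, and it is therefore regarded as divergent. We show that for smooth compactly supported data it can nevertheless converge to the outgoing solution on every compact set, and we determine when it does. For a homogeneous isotropic medium in any dimension $d\ge2$, an explicit scalar inequality separates this local convergence from exponential divergence at a fixed point. For each material, at most finitely many values of frequency times overlap are left undecided, and none if the ratio of the wave speeds is at most $\pi$. If Poisson's ratio is at most $1/4$, the method converges locally for all frequencies and all positive overlaps. If it is at least $1/3$, the method diverges in a band of frequencies. Where the criterion gives convergence, under-relaxation makes it geometric, except at countably many frequencies.

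## 1 Mathematical model

Seismic imaging in the frequency domain requires the elastic field of a localized source inside a bounded region of interest. The basic model is the Navier equation
$$-(\Delta^e+\omega^2\rho)\mathbf u=\mathbf f\quad\text{in }\mathbb R^d,\qquad \Delta^e\mathbf u=\mu\Delta\mathbf u+(\lambda+\mu)\nabla(\nabla\cdot\mathbf u),\tag{1}$$
where $d\ge2$ and $\omega,\rho,\mu,\lambda+\mu$ are positive constants. The wave speeds, wave numbers and Poisson's ratio are
$$C_p=\sqrt{\frac{\lambda+2\mu}{\rho}},\qquad C_s=\sqrt{\frac\mu\rho},\qquad k_{p,s}=\frac{\omega}{C_{p,s}},\qquad \nu=\frac{\lambda}{2(\lambda+\mu)}.$$
For $\mathbf f\in C_c^\infty$ the outgoing solution is
$$\mathbf u=\frac1{\rho\omega^2}\Big(k_s^2\,\Phi_s*\mathbf f+(\Phi_s-\Phi_p)*\nabla(\nabla\cdot\mathbf f)\Big),\tag{2}$$
where $\Phi_{p,s}$ is the outgoing fundamental solution of $-\Delta-k_{p,s}^2$ for the time dependence $e^{-i\omega t}$.

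Brunet, Dolean and Gander [2] computed the Fourier convergence factor of the classical Schwarz method for (1) on two half-planes. For small overlap it exceeds one between $k_p$ and $k_s$ [2, 3], and they concluded that the method cannot serve as an iterative solver. In [3] they recover convergence with absorbing transmission conditions and an overlap that is not too small.

Growth of Fourier modes does not decide what happens in a bounded region, because a growing wave packet may travel away along the interface. This is the distinction between convective and absolute instability, see Briggs [1] and Holzer and Scheel [5]. We borrow from that theory the ideas of deforming the Fourier contour and of following the roots that cross it. For the Helmholtz equation, Gander and Zhang [4] showed that absorbing outer boundaries make the Fourier frequencies complex and strongly affect Schwarz methods. Runborg and Backman [6] proved convergence of the WaveHoltz iteration on $\mathbb R^d$ in weighted spaces.

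We decide here which kind of instability occurs for the method of [2], keeping its Dirichlet transmission conditions and adding no absorption.

## 2 Classical Schwarz algorithm

Write points as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $\Omega_1=\{x<\delta\}$ and $\Omega_2=\{x>0\}$ with $\delta>0$. The iterates are the outgoing solutions of
$$\begin{aligned}-(\Delta^e+\omega^2\rho)\mathbf u_1^n&=\mathbf f\ \text{ in }\Omega_1,&\mathbf u_1^n&=\mathbf u_2^{n-1}\ \text{ on }x=\delta,\\ -(\Delta^e+\omega^2\rho)\mathbf u_2^n&=\mathbf f\ \text{ in }\Omega_2,&\mathbf u_2^n&=\mathbf u_1^{n-1}\ \text{ on }x=0.\end{aligned}\tag{3}$$
As in [2], outgoing is understood mode by mode after a Fourier transform in $y$. The errors are $\mathbf e_j^n=\mathbf u_j^n-\mathbf u$.

We say that (3) **converges locally** if, for all $\mathbf f,\mathbf u_1^0,\mathbf u_2^0\in C_c^\infty(\mathbb R^d)^d$, the errors $\mathbf e_j^n$ and all their derivatives tend to zero uniformly on compact subsets of $\overline{\Omega_j}$. We say that it **diverges pointwise** if, for zero initial guesses and some $\mathbf f\in C_c^\infty(\mathbb R^d)^d$,
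$$\limsup_{n\to\infty}|\mathbf e_1^n(0,0)|^{1/n}>1.$$

The outcome depends on two numbers,
$$E=\frac{C_p^2+C_s^2}{C_p^2-C_s^2}=3-4\nu>1,\qquad h=\frac\delta2\sqrt{k_s^2-k_p^2},$$
through the functions
$$\chi(z)=\frac{z^2-E}{E-z^{-2}},\qquad F(z)=\chi(z)\sin\frac hz,\qquad H(z)=F(z)^2+\frac{F'(z)^2}{h^2}.$$
Let $I_+=[1,b]$ be the largest interval starting at $1$ on which $|F|\le1$. It is bounded, since $F(z)\sim hz/E$ at infinity. Put
$$\Theta=\min_{I_+}H.$$
We call $h$ *exceptional* if $F^2=1$, $F'=0$ and $|F''|\ge h^2$ at some real point $z>1$.

**Theorem 1 (Convergence criterion).** *Let $d\ge2$.*

*(a) If $\Theta\le1$ and $h$ is not exceptional, the algorithm (3) converges locally.*

*(b) If $\Theta>1$, it diverges pointwise.*

The two parts are proved in Sections 3 and 4, and the criterion is evaluated in Section 5.

We first collect some elementary properties of $\chi$. Write $\chi=z^2B$ with $B=(z^2-E)/(Ez^2-1)$.

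- We have $|B|=1$ for $|z|=1$, $|B|<1$ for $|z|>1$, and $\chi(1/z)=1/\chi(z)$.
- In the open first quadrant $\operatorname{Im}\chi>0$. Indeed, it has the sign of $\sin\beta\,\big(E(|z|^2+|z|^{-2})-2\cos\beta\big)$, where $\beta=2\arg z$.
- On $(E^{-1/2},\infty)$ we have $\chi'=2z(Ez^4-2z^2+E)/(Ez^2-1)^2>0$. The values $-1,0,1$ are taken at $1$, $\sqrt E$ and $r_0=(E+\sqrt{E^2-1})^{1/2}$. In particular $[1,r_0]\subset I_+$.

With $\theta=h/z$ we also have
$$\frac{zF'}{F}=L-\theta\cot\theta,\qquad L(z)=\frac{z\chi'}{\chi}=\frac{2z^2}{z^2-E}-\frac2{Ez^2-1}=L(1/z).\tag{4}$$

**Lemma 1 (Exceptional values).** *A real point $z\ge1$ with $F^2=1$ and $F'=0$ satisfies $z>r_0$ and $F''\neq0$. Each material has fewer than $C_p/(\pi C_s)$ exceptional values of $h$, and they satisfy $\pi<h<2\sqrt{E/(E^2-1)}$.*

*Proof.* At such a point $|\chi|\ge1$. Equality would give $\cos\theta=0$ and $F'=\pm\chi'\ne0$, so $z>r_0$. For $z>\sqrt E$,
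$$L>2,\qquad L'=-\frac{4Ez(1-B^2)}{(z^2-E)^2}<0.$$
Hence $L-\theta\cot\theta$ has negative derivative between consecutive zeros of $F$ in $[\sqrt E,\infty)$. Since $\theta\cot\theta=L>2$, we have $m\pi<\theta<(m+1)\pi$ for some $m\ge1$. Our point is therefore the nondegenerate maximum of $|F|$ between two such zeros. The value of this maximum is
$$\max\{\chi(h/\theta)|\sin\theta|:\ m\pi\le\theta\le(m+1)\pi,\ \theta\le h/\sqrt E\}.$$
It increases strictly with $h$, so for each $m$ it equals one for at most one $h$.

Differentiating (4) and using $\sin^{-2}\theta=\chi^2$ gives
$$|F''|=h^2B^2+\frac{4E(1-B^2)}{(z^2-E)^2}-\frac L{z^2}.$$
Thus $|F''|\ge h^2$ implies $2\sqrt E>h(z^2-E)>h\sqrt{E^2-1}$. As $h=\theta z>m\pi\sqrt E$, we obtain $h>\pi$ and $m\pi<2/\sqrt{E^2-1}=C_p/C_s-C_s/C_p$. ∎

We now pass to Fourier variables. Choose the unit of length so that $k_s^2-k_p^2=1$, and hence $\delta=2h$. Write the variable dual to $y$ as $k\eta$, with $k\ge0$ and $|\eta|=1$. Let $\xi_{p,s}=\sqrt{k_{p,s}^2-k^2}$ be nonnegative or positive imaginary. The variable $z=\xi_s+\xi_p$ removes both square roots:
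$$\xi_s=\frac{z+z^{-1}}2,\qquad \xi_p=\frac{z-z^{-1}}2,\qquad k^2=\frac{2E-z^2-z^{-2}}4,\qquad k\,dk=-\xi_p\xi_s\frac{dz}z.\tag{5}$$
As $k$ runs from $0$ to $\infty$, the point $z$ moves from $r_0$ to $1$, then along the unit circle to $i$, then up the imaginary axis. The quarter circle corresponds to $k_p\le k\le k_s$. This path lies on the boundary of
$$D=\{|z|\ge1,\ \operatorname{Re}z\ge0,\ \operatorname{Im}z\ge0\},$$
and $k$ extends holomorphically to a neighborhood of $D\setminus\{r_0\}$.

We use an orthonormal frame whose first two vectors are the $x$ direction and $\eta$. Put $J=\operatorname{diag}(-1,1,\dots,1)$ and
$$\mathbf g_1^n=\hat{\mathbf e}_1^n|_{x=0},\qquad \mathbf g_2^n=J\hat{\mathbf e}_2^n|_{x=\delta}.$$
The next lemma restates the computation of [2] for a single step.

**Lemma 2 (Iteration matrix).** *We have $\mathbf g_1^n=S\mathbf g_2^{n-1}$ and $\mathbf g_2^n=S\mathbf g_1^{n-1}$, where $S=S_0\oplus e_s\mathrm{Id}_{d-2}$, $e_{p,s}=e^{i\xi_{p,s}\delta}$ and*
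$$S_0=\frac2{E-z^{-2}}\begin{pmatrix}-\xi_p\xi_se_p-k^2e_s&k\xi_p(e_s-e_p)\\ k\xi_s(e_p-e_s)&k^2e_p+\xi_p\xi_se_s\end{pmatrix}.$$
*The eigenvalues of $S_0$ are $e^{i(hz+\zeta)}$ and $-e^{i(hz-\zeta)}$, where $\sin\zeta=F(z)$. In particular, $-e^{-it}$ is an eigenvalue if and only if*
$$F(z)=\sin(hz+t).\tag{6}$$

*Proof.* The waves outgoing to the right are $(\xi_p,k)e^{i\xi_px}$, $(-k,\xi_s)e^{i\xi_sx}$, and $d-2$ transverse shear waves. Their propagator is
$$U(x)=V\operatorname{diag}(e^{i\xi_px},e^{i\xi_sx})V^{-1}\oplus e^{i\xi_sx}\mathrm{Id}_{d-2},\qquad V=\begin{pmatrix}\xi_p&-k\\k&\xi_s\end{pmatrix},$$
with $\det V=(E-z^{-2})/2$. By reflection symmetry,
$$\hat{\mathbf e}_2^n(x)=U(x)\mathbf g_1^{n-1},\qquad \hat{\mathbf e}_1^n(x)=JU(\delta-x)\mathbf g_2^{n-1}.\tag{7}$$
Hence $S=JU(\delta)$. Finally, $\operatorname{tr}S_0=\chi\,(e_s-e_p)=2ie^{ihz}F$ and $\det S_0=-e^{2ihz}$. ∎

The spectral radius of $S_0$ is thus
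$$\varrho(z)=\exp\big(|\operatorname{Im}\zeta|-h\operatorname{Im}z\big),$$
and $\varrho^2$ is the convergence factor of [2]. The remaining eigenvalue satisfies $|e_s|\le1$ on $D$.

## 3 Convergence

We shall move the Fourier contour into the set
$$K=\{z\in D:\varrho(z)\le1\}.$$
A real point of $D$ belongs to $K$ if and only if $|F|\le1$. A nonreal point belongs to $K$ if and only if $F(z)$ lies on or inside the ellipse $\{\sin(hz+t):t\in\mathbb R\}$.

For integers $0\le m\le h/\pi$, consider the curves
$$\ell_m=\{z\in D:\operatorname{Re}(h/z)=m\pi\}.$$
The curve $\ell_0$ is the half-line $[i,i\infty)$. For $m\ge1$, $\ell_m$ is a circular arc from $z_m=h/(m\pi)$ to the unit circle. We put $z_0=\infty$. On $\ell_m$, with $v=\operatorname{Im}z$, convexity of $\sinh$ gives
$$\sinh|\operatorname{Im}\zeta|\le|F|=|B|\,|z|^2\sinh(hv/|z|^2)\le|B|\sinh(hv).$$
Consequently
$$\ell_m\subset K,\quad\text{and}\quad\varrho<1\text{ at the nonreal points of }\ell_m\text{ with }|z|>1.\tag{8}$$

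**Proposition 1 (A contour without amplification).** *If $\Theta\le1$, a piecewise analytic path in $K$ joins $r_0$ to $2i$.*

*Proof.* Throughout, "joined" means joined by such a path in $K$. Since $[1,r_0]\subset K$, it suffices to join $a_m=\max(1,z_{m+1})$ to $\ell_m$ for each $0\le m<h/\pi$. Indeed, by (8) these paths then lead from $1$ through the successive curves $\ell_m$ to $\ell_0$.

Fix $m$. There is nothing to prove if $z_m\in I_+$, so assume $z_m>b$. Put
$$F_m=(-1)^mF,\qquad T=-(m+1)\pi,\qquad D_m=\{|z|\ge1,\ m\pi\le\operatorname{Re}(h/z)\le(m+1)\pi\}.$$
For real $t$ we consider the roots $z$ of
$$F_m(z)=\sin\zeta,\qquad\zeta=hz+t.\tag{9}$$
Counted with multiplicity, they move continuously with $t$ along Puiseux arcs, and they are symmetric under conjugation. Where $\cos\zeta\ne0$,
$$\frac{dt}{dz}=\frac{F_m'(z)}{\cos\zeta}-h.\tag{10}$$
Call a root *admissible* if $z$ is interior to $D_m$ and $|\operatorname{Re}\zeta|<\pi$. We follow admissible roots while $t$ moves monotonically away from $T$, until they cease to be admissible. Their trajectories, reflected into the upper half-plane, lie in $K$. Call a trajectory *successful* if it can be joined to $\ell_m$.

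**Step 1: trajectories that never end are successful.** A root stays bounded while $t$ is bounded, because $h\operatorname{Re}z=\operatorname{Re}\zeta-t$ and $\sinh(h|\operatorname{Im}z|)\le|F|=O(|z|)$. An unending trajectory therefore has $m=0$ and $\operatorname{Re}z\to\infty$.

For large $|z|$ we have $|F'|<h|1-F^2|^{1/2}$, so $\varrho$ decreases in the upward direction. From a distant point of the trajectory we can thus go upward inside $K$. At a large enough height we can go horizontally to $\ell_0$, since $|F|=O(|z|)$.

**Step 2: endings with $\operatorname{Re}\zeta=\pm\pi$.** At points of $D_m$ in the open first quadrant, $\arg\chi\in(0,\pi)$ and $\operatorname{Re}\sin(h/z-m\pi)\ge0$. Hence $F_m$ is not negative imaginary there. But $\sin(\pm\pi+ihv)=-i\sinh(hv)$, so no root at such a point has $\operatorname{Re}\zeta=\pm\pi$.

A trajectory ending in the interior of $D_m$ therefore ends at a real zero of $F$. This zero must be $\sqrt E$, and then $a_m<\sqrt E$. There $F_m'>0$, so at $\zeta=\pm\pi$ both $dt/dz$ and $d\zeta/dz$ are negative. The root is simple. It can only be reached with $\zeta=\pi$ if $t$ increases, and with $\zeta=-\pi$ if $t$ decreases. Thus, of two roots followed in the same direction, *at most one ends in this way*.

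**Step 3: endings on $\partial D_m\setminus\{a_m\}$ are successful.** An ending on $\ell_m$ is successful. A nonreal ending on $\ell_{m+1}$ with $|z|>1$ is impossible by (8). There remain the points $z=e^{i\alpha}$ with $0<\alpha<\pi/2$.

Write $hz=u+iv$. On the unit circle $|F|=|\sin hz|$, so (9) forces $\sin^2(u+t)=\sin^2u$. The alternative $t\equiv-2u\pmod\pi$ would make $\chi$ real. Hence $t\in\pi\mathbb Z$. Since $|u+t|<\pi$ by Step 2, and $t\ne T$, we get $t=-m\pi$.

Along the part of the quarter circle in $D_m$, put
$$\beta_1=\arg\sin(hz-m\pi)\in[-\tfrac\pi2,\tfrac\pi2],\qquad\beta_2=-\arg(E-z^2)\in[0,\tfrac\pi2).$$
Then $\arg F_m=\pi-2\beta_2-\beta_1$, so our root satisfies $\beta_1+\beta_2=\pi/2$. Whenever $\beta_1+\beta_2\ge\pi/2$, we have $|\arg F_m|\le\beta_1$. In that case $F_m$ has the same modulus as the point $\sin(hz-m\pi)$ of the ellipse and is at least as close to the major axis, so $z\in K$.

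It is therefore enough to show that $\beta_1+\beta_2$ has positive derivative whenever it equals $\pi/2$, for then the arc from our root to $\ell_m$ lies in $K$. We have
$$\frac{d(\beta_1+\beta_2)}{d\alpha}=\frac{u\sin u\cos u+v\sinh v\cosh v}{\sin^2u+\sinh^2v}-1+\operatorname{Re}\frac{E+z^2}{E-z^2}.$$
The last term is positive. When $\beta_1+\beta_2=\pi/2$,
$$0\le\tan u=\tanh v\,\tan\beta_2=\tanh v\,\frac{\sin2\alpha}{E-\cos2\alpha}\le v\cot\alpha=u.$$
So $u\sin u\cos u\ge\sin^2u$, and the first fraction is at least one, as required.

By Steps 1–3, it remains to start two admissible roots from points joined to $a_m$, and to exclude endings at $a_m$. One root is enough if $\sqrt E\le a_m$.

**Step 4: the case $h\ge(m+1)\pi$.** Here $F_m(a_m)=0$ and $F_m'(a_m)=hB(a_m)$. We let $t$ decrease from $-ha_m\le T$. By (10), an admissible root leaves $a_m$ to the right, starting with $\zeta=0$. The only later time at which $a_m$ is a root with $|\zeta|\le\pi$ is $t_1=-\pi-ha_m$, with $\zeta=-\pi$.

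If $a_m>1$, this root is simple and $dt/dz=-h(1+B)<0$. So no trajectory ends there. If moreover $a_m<\sqrt E$, then $F_m<0$ just to the right of $a_m$, and a second admissible root leaves $a_m$ at time $t_1$.

If $a_m=1$, put $z=e^s$ and $c=\chi'(1)=4/(E-1)$. Since $\log(-\chi(e^s))$ is odd, (9) reads
$$\sin(\zeta+\pi)=e^{-cs+O(s^3)}\sin\big(h(1-e^{-s})\big).$$
Near $\zeta=-\pi$ this gives
$$t-t_1=-h(c+1)s^2\Big(1-\frac c2s+O(s^2)\Big).$$
For $t$ slightly above $t_1$, the two roots are $s=\pm i\varepsilon-\frac c4\varepsilon^2+O(\varepsilon^3)$ with small $\varepsilon>0$. They lie in $|z|<1$, so no trajectory ends at $1$. For $t$ slightly below $t_1$, the root with $s>0$ is a second admissible root.

**Step 5: the case $h=m\pi+h'$ with $0<h'<\pi$.** Here $a_m=1$. With $|\zeta|\le\pi$, this point is a root only for $t=T$ and for $t=T+\pi-2h'$. If the latter time differs from $T$, then $\zeta=-h'$ and (10) gives $dt/dz=\chi'(1)\tan h'$, which has the sign of $t-T$. So this root is simple, and it enters $D_m$ as $t$ moves away from $T$. No trajectory ends at $1$.

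Now $H(b)\ge1\ge\Theta$, so $H(z^*)=1$ for some $z^*\in I_+$. Choose $\zeta^*\in[-\pi,\pi]$ with
$$\sin\zeta^*=F_m(z^*),\qquad\cos\zeta^*=F_m'(z^*)/h.$$
The only zero of $F_m$ in $I_+$ is $\sqrt E$, where $F_m'>0$, so $|\zeta^*|<\pi$. The point $z^*$ is a multiple root of (9) at $t^*=\zeta^*-hz^*$. If $z^*>1$, we obtain two admissible roots by moving $t$ from $t^*$ away from $T$.

If $z^*=1$, then $t^*=T$, and (9) becomes
$$(E-z^{-2})\sin hz-(E-z^2)\sin(h/z)=0.$$
The left side is odd in $\log z$, so the multiplicity $N$ is at least three. Also $\cos\zeta^*\ne0$ by Lemma 1. Hence $t-T\sim c_1(z-1)^N$ with real $c_1\ne0$. For one direction of $t$, two roots leave $1$ at the angles $\pm\pi/N$, and both are admissible. ∎

*Proof of Theorem 1(a).* By (7) and Lemma 2, each derivative of $\mathbf e_j^n$ is a sum of two terms
$$\int_{|\eta|=1}\int_0^\infty A\,(\pm S)^{n-1}\mathbf g\;k^{d-2}\,dk\,d\eta,\qquad\mathbf g=\mathbf g_1^0\pm\mathbf g_2^0.\tag{11}$$
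Here $A$ is a constant multiple of a derivative of $e^{ik\eta\cdot y}U(x)$ or $e^{ik\eta\cdot y}JU(\delta-x)$.

We have $\hat\Phi_{p,s}=ie^{i\xi_{p,s}|x|}/(2\xi_{p,s})$, and the data are smooth with compact support. So by (2), $\xi_p\xi_s\mathbf g$ is an entire function of $(k,\xi_p,\xi_s)$, and it decreases rapidly as $k\to+\infty$. By (5), the integrand in the variable $z$ is holomorphic near $D\setminus\{r_0\}$ and is $O(|z-r_0|^{-1/2})$ at $r_0$.

On $[2i,i\infty)$, the spectral radius of $S$ is less than one by (8) and tends to zero, while $A$ and $S$ grow at most polynomially. This part of (11) decays geometrically, uniformly on compact sets. By Cauchy's theorem we replace the rest of the contour by the path $\Gamma$ of Proposition 1.

The eigenvalues of $S_0$ differ by $2e^{ihz}\sqrt{1-F^2}$, so they coincide at only finitely many points $\hat z$ of $\Gamma$. There are four cases.

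- If $\hat z$ is nonreal, then $\varrho(\hat z)<1$, and $S_0^n$ decays geometrically near $\hat z$.
- If $\hat z$ is real and $F'(\hat z)=0$, then $\hat z>r_0$. Near $\hat z$, the function $\zeta=\arcsin F$ is holomorphic and real on the real axis. Since $h$ is not exceptional, $\zeta'(\hat z)^2=|F''(\hat z)|<h^2$. A small upper half-disc around $\hat z$ therefore lies in $K$, and we reroute $\Gamma$ to avoid $\hat z$.
- If $\hat z\ne r_0$ is real and $F'(\hat z)\ne0$, the eigenprojections are $O(|z-\hat z|^{-1/2})$.
- If $\hat z=r_0$, then $S_0(r_0)=\operatorname{diag}(-e_p,e_s)$ is scalar and $S_0(z)-S_0(r_0)=O(k)$. The eigenvalue gap is comparable to $|k|$ because $F'(r_0)\ne0$. The eigenprojections are bounded.

Up to geometrically decaying terms, the integral over $\Gamma$ is thus a finite sum of integrals $\int\sigma^{n-1}\psi$ over analytic arcs. Here $\sigma$ is an eigenvalue of $\pm S$, so $|\sigma|\le1$. The function $\psi$ is independent of $n$, and it ranges over a relatively compact subset of $L^1$ when $(x,y,\eta)$ ranges over a compact set.

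No eigenvalue is constant, since (6) is not an identity in $z$ for any $t$. On each arc, either $|\sigma|<1$ almost everywhere, or $|\sigma|\equiv1$ and the phase of $\sigma$ has isolated critical points. In the first case the integral tends to zero by dominated convergence. In the second case it does so by the Riemann–Lebesgue lemma, applied away from the critical points and endpoints. The convergence is uniform on relatively compact subsets of $L^1$. ∎

Theorem 1 gives no rate. A rate is obtained by averaging: let $\tilde{\mathbf u}_j^n$ be the subdomain solutions in (3), and set
$$\mathbf u_j^n=(1-\tau)\mathbf u_j^{n-1}+\tau\tilde{\mathbf u}_j^n,\qquad0<\tau<1.\tag{12}$$

**Theorem 2 (Geometric convergence with relaxation).** *For each material there is a countable set of values of $h$ outside which the following holds. If $\Theta\le1$ and $0<\tau<1$, there is $\gamma<1$ such that, for all data in $C_c^\infty$, the errors of (12) and their derivatives are $O(\gamma^n)$ on each compact subset of $\overline{\Omega_j}$. The number $\gamma$ does not depend on the data or on the compact set.*

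*Proof.* Assume first that $\sin(k_p\delta)\sin(k_s\delta)\ne0$, and that
$$\text{every root }z\in D\text{ of }F(z)=\pm\sin hz\text{ is simple and has }\cos hz\ne0.\tag{13}$$
It suffices to estimate $\tilde{\mathbf u}_j^n-\mathbf u$, which is given by (11) with $1-\tau\pm\tau S$ in place of $\pm S$. For $|\sigma|\le1$ and $\sigma^2\ne1$ we have $|1-\tau\pm\tau\sigma|<1$. So we only need contours on which the eigenvalues lie in the closed unit disc and avoid $\pm1$. This holds at $r_0$ by assumption, and on $[2i,i\infty)$ by (8).

For the block $e_s\mathrm{Id}_{d-2}$, take a path from $r_0$ to $2i$ through the interior of $D$. For $S_0$, take $\Gamma$. It has finitely many points at which an eigenvalue $\sigma$ equals $\pm1$. By (6) and (13), this eigenvalue is simple there and $\sigma'\ne0$. Near such a point we split the integrand using the eigenprojections. In the term belonging to $\sigma$, we replace a short piece of $\Gamma$ by the preimage under $\sigma$ of the chord joining the images of its endpoints. Compactness now gives the geometric bound.

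It remains to show that (13) fails for only countably many $h$. With $u=hz$, $v=h/z$ and $s=u/v$, the equations in (13) read
$$G:=(E-s^{-1})\sin u\pm(E-s)\sin v=0.$$
If (13) failed for uncountably many $h$, one of the complex analytic sets $\{G=\cos u=0\}$ and $\{G=\partial_zG=0\}$ would contain a curve on which $h$ is not constant. In the first case $u$ would be constant and $\sin v$ would be a rational function of $v$, which is impossible.

In the second case $G=G_u=G_v=0$ on the curve. Write $\sin u=(E-s)q$ and $\sin v=\mp(E-s^{-1})q$, and put $M=E(s+s^{-1})-2$. Then
$$(E-s^{-1})u\cos u=-qM,\qquad(E-s)v\cos v=\pm qM.$$
These equations exclude $q=0$ and $s=E^{\pm1}$, and they give
$$u\cot u=v\cot v=Q(s):=-\frac{M}{(E-s)(E-s^{-1})}.$$
Hence $s$ is not constant, since otherwise $u$, $v$ and $h$ would be. As $Q$ is not constant, neither is $u$. Computing $q^{-2}$ in two ways yields
$$(E-s)^2\Big(1+\frac{Q^2}{u^2}\Big)=(E-s^{-1})^2\Big(1+\frac{s^2Q^2}{u^2}\Big).$$
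So $u^2$ is a rational function of $s$, and $\cot u$ is an algebraic function of $u$. This is a contradiction. ∎

## 4 Divergence

Let $I$ be the connected component of $\{z>0:|F(z)|\le1\}$ that contains $I_+$.

**Lemma 3 (Extension of the criterion).** *If $\Theta>1$, then $\sin(h\sqrt E)\ne0$ and $H>1$ on all of $I$.*

*Proof.* On $I_+$ we have $|F'|>h\sqrt{1-F^2}$. So $\sqrt E$ is the only zero of $F$ there, it is simple, and $\sin(h/z)\ne0$ on $I_+$. Write $h=m\pi+h'$ with $0<h'<\pi$. Then $F_m=(-1)^mF$ increases from $F_m(1)=-\sin h'$. Integration gives, for $1<r\le\sqrt E$,
$$0\le\arcsin|F(r)|<\min(h',\pi-h')-h(r-1).$$
It follows that $m\pi<hr<(m+1)\pi$ and
$$|F(r)|<|\sin hr|,\qquad|F(1/r)|>|\sin(h/r)|.\tag{14}$$
The second inequality follows from the first because $\chi(1/r)=1/\chi(r)$. In particular $F$ has a pole at $E^{-1/2}$, and $I$ lies to the right of it.

If $h'=\pi/2$, then $I=I_+$ and we are done. Otherwise let $1/r\in I$ with $1<r<\sqrt E$. By (4), at points $z\in I$ with $z<\sqrt E$, the inequality $F_m'>h\sqrt{1-F^2}$ is equivalent to
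$$|L(z)|+\frac hz\cot\frac hz>hz\sqrt{F(z)^{-2}-1}.\tag{15}$$
We know (15) at $z=r$ and must prove it at $z=1/r$.

Suppose $h'<\pi/2$. For $1<r'\le r$ we have $|\sin hr'|<|F(1/r')|\le1$, so $\cot hr>0$. Hence $\cot hr>\sqrt{F(1/r)^{-2}-1}$, which gives (15) at $1/r$.

Suppose $h'>\pi/2$. By (14), $|\sin(h/r')|<1$ for $1<r'\le r$, so $\cot(h/r)<0$. Using (15) at $r$, and then (14),
$$|L(r)|>hr\sqrt{F(r)^{-2}-1}+\frac hr\Big|\cot\frac hr\Big|>hr|\cot hr|+\frac hr\sqrt{F(1/r)^{-2}-1}.$$
Since $L(r)=L(1/r)$, this again gives (15) at $1/r$. ∎

*Proof of Theorem 1(b).* We show that the generating function of the errors cannot always be single valued outside the unit disc. By a *root* for $w=-e^{-it}$ we now mean any solution $z\ne0$ of (6).

**Step 1: a root that encircles $z=1$.** By Lemma 3, $F$ maps $I$ diffeomorphically onto $[-1,1]$. For real $\zeta$ put $z=F^{-1}(\sin\zeta)$ and $t=\zeta-hz$. Then
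$$\frac{dt}{d\zeta}=1-\frac{h\cos\zeta}{F'(z)}>0.$$
Thus $z$ is a real analytic, $2\pi$-periodic function of $t$. It extends to a single valued root $z_*(w)$ on an annulus around $|w|=1$.

Let $w$ run once around $|w|=e^\varepsilon$, with $\varepsilon>0$ small. Then $\zeta$ runs through one period in the upper half-plane, so $F(z_*)=\sin\zeta$ winds once around $[-1,1]$. Since $F$ is univalent near $I$, the closed curve traced by $z_*$ winds once around $1$ and not around $i$. Let $\Lambda$ be the quarter circle from $1$ to $i$. If the crossings are transversal, $z_*$ crosses $\Lambda$ an odd number of times.

**Step 2: the data.** Fix a radial $\varphi\in C_c^\infty(\mathbb R^{d-1})$ with nonzero integral. Its transform $\hat\varphi$ is an entire function of $k^2$. For a polynomial $p$, choose $\mathbf u\in C_c^\infty$ pointing in the $x$ direction, with traces $-p(-\Delta_y)\varphi$ at $x=0$ and $p(-\Delta_y)\varphi$ at $x=\delta$. Define $\mathbf f$ by (1). Then $\mathbf u$ is the outgoing solution, and zero initial guesses give $\mathbf g_1^0=\mathbf g_2^0$. The first component of $\mathbf e_1^n(0,0)$ is a nonzero constant times
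$$\int_0^\infty(S_0^n)_{11}\,p(k^2)\,\hat\varphi\,k^{d-2}dk.$$
The ranges $k\le k_p$ and $k\ge k_s$ contribute $O(n)$, because $\varrho\le1$ there.

Suppose that none of these sources gives pointwise divergence. Then for every $p$, the germ at $w=\infty$ of
$$\mathcal G_p(w)=\int_\Lambda\big((w-S_0)^{-1}\big)_{11}\,p(k^2)\,\hat\varphi\,k^{d-2}dk$$
extends holomorphically to $|w|>1$.

**Step 3: continuation of roots.** We discard those $w$ for which some root is multiple, or some root is a zero of $k\hat\varphi\,\xi_p\xi_s\sin(h/z)$, or two roots have the same value of $k^2$.

The discarded set is countable. Multiple roots are zeros of $H-1$, so the first two conditions involve countably many $z$. The third requires $S_0$ to have a common eigenvalue at $z$ and at one of $-z,\pm1/z$. The corresponding resultants are meromorphic in $z\neq0$, and they do not vanish identically. Indeed, for $z=iv$ with $v\to\infty$, the eigenvalues have moduli of order $e^{-hv}v^{\pm1}$ at $z$, $e^{hv}v^{\pm1}$ at $-z$, and $(e^{hv}v^{-2})^{\pm1}$ at $\pm1/z$.

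Every root can be continued along any path of finite length in $|w|>1$ that avoids the discarded set. To see this, we exclude the three ways in which it could escape.

- It cannot approach the poles $\pm E^{-1/2}$ of $F$, by (6).
- For large $|z|$, the derivative $dt/dz=F'/\cos(hz+t)-h$ is close to $-h$. So $dz/dt$ is bounded.
- For small $|z|$, the point $hz+t$ stays in a compact subset of the open upper half-plane. So $F$ is bounded away from zero while $\chi\to0$, and therefore $|\cot(h/z)|\to1$. By (4),
$$z^2\frac{dt}{dz}=\tan(hz+t)\Big(zL-h\cot\frac hz\Big)-hz^2$$
is bounded away from zero. So $d(1/z)/dt$ is bounded.

**Step 4: the contradiction.** Let $\Pi_1$ be a radial path from large $|w|$ to a point $w_1$ with $|w_1|=e^\varepsilon$. Let $\Pi_2$ be $\Pi_1$ followed by one turn around $|w|=e^\varepsilon$.

On $\Lambda$, an eigenvalue of modulus greater than one is simple, since $|\det S_0|\le1$. Its modulus and argument are therefore real analytic along $\Lambda$. So we can choose $\varepsilon$ and $\arg w_1$ such that the paths avoid the discarded set, roots cross $\Lambda$ finitely often and transversally, and no root for $w_1$ lies on $\Lambda$.

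Continue the germ of $\mathcal G_p$ along either path. Each time a root crosses $\Lambda$, the continuation acquires $\pm2\pi i$ times the residue at that root, and this term is afterwards continued with the root. The integrand is single valued in $z$ up to the sign of $k$. Hence the value reached at $w_1$ is a finite sum
$$\mathcal G_p(w_1)+\sum_z n_z\,c_z\,p\big(k(z)^2\big)$$
over roots $z$ for $w_1$. Here $n_z$ is an integer with the same parity as the number of times that this root has crossed $\Lambda$ along the path, and
$$c_z=2\pi i\,\frac{w_1-(S_0)_{22}}{\partial_z\det(w_1-S_0)}\,\hat\varphi\,k^{d-3}\frac{\xi_p\xi_s}{z}$$
with a fixed choice of the sign of $k$. Neither depends on $p$. We have $c_z\ne0$, because $w_1=(S_0)_{22}$ would force $(S_0)_{12}(S_0)_{21}=0$, which was discarded.

By Step 2 the two paths give the same value for every $p$. The numbers $k(z)^2$ are distinct, so each $n_z$ is the same for both paths. But by Step 1, the two parities differ for the root $z_*(w_1)$. ∎

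## 5 Examples

We now evaluate the criterion.

**Corollary 1 (Poisson's ratio at most $1/4$).** *If $\lambda\le\mu$, the algorithm (3) converges locally for every $\omega>0$ and every $\delta>0$.*

*Proof.* If $\Theta>1$, integrating $|F'|>h\sqrt{1-F^2}$ from $\sqrt E$ to $r_0$ gives
$$h(r_0-\sqrt E)<\arcsin|\sin(h/r_0)|\le\min(h/r_0,\ \pi/2).\tag{16}$$
Hence $2E-2=(r_0-1/r_0)^2<E$. But $\lambda\le\mu$ means $E\ge2$, so $\Theta\le1$. There are no exceptional values, since $C_p/C_s\le\sqrt3<\pi$. ∎

**Corollary 2 (Small or large overlap).** *For every material, (3) converges locally if $0<\omega\delta\le C_s^2/C_p$, and also if $\delta$ is at least one pressure wavelength $2\pi C_p/\omega$.*

*Proof.* If $k_p\delta\ge2\pi$, then
$$2h(r_0-\sqrt E)=\delta\Big(k_s+k_p-\sqrt{k_s^2+k_p^2}\Big)\ge(2-\sqrt2)k_p\delta>\pi.$$
So (16) fails and $\Theta\le1$. Also $h\sqrt{(E^2-1)/E}\ge k_p\delta/\sqrt2>2$, so $h$ is not exceptional.

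For small overlap we may assume $E\le2$, by Corollary 1. Put $P=zB$, so that $F=P\,z\sin(h/z)$ and
$$P'=\frac1E+\Big(E-\frac1E\Big)\frac{Ez^2+1}{(Ez^2-1)^2}>0.$$
For $z\ge\sqrt E$ we have $|F|\le hP$ and $|F'|/h\le P'+h^2P/(3z^3)$. We evaluate these bounds at $z=\sqrt{7/E}$. This point lies in $I_+$ and has $H\le1$ whenever
$$\frac{7(7-E^2)^2}{36E^3}\,h^2+\Big(\frac{2E^2+7}{9E}+\frac{h^2}{21}\Big)^2\le1.\tag{17}$$
The hypothesis $\omega\delta\le C_s^2/C_p$ means $h^2\le(E-1)/(2(E+1)^2)$. The left side of (17) is then at most
$$1-\frac{(E^2-1)(49-4E^2)}{81E^2}+\frac{8h^2}{E^2}.$$
This is at most one, because $(E+1)^3(49-4E^2)\ge360>324$ on $[1,2]$. Finally $h<\pi$ is not exceptional. ∎

Corollary 2 includes the small overlap regime in which [2, 3] prove that Fourier modes grow. The two examples of [2] have $C_p=1$, $C_s=1/2$, $\delta=0.1$ and $\omega\in\{1,5\}$. There $E=5/3$ and $h^2\le3/16$, so the left side of (17) is below $0.86$. On the whole plane, both examples converge locally. The same material does diverge at other frequencies.

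**Corollary 3 (Poisson's ratio at least $1/3$).** *If $\lambda\ge2\mu$, the algorithm (3) diverges pointwise for all $\omega\delta$ in an open interval containing $2C_pC_s/\sqrt{C_p^2-C_s^2}$.*

*Proof.* Here $E\le5/3$, and the stated value corresponds to $h=1$. By continuity it suffices to prove $H>1$ on $[1,\infty)$ for $h=1$. With $\theta=1/z$,
$$F=P\,\frac{\sin\theta}\theta,\qquad F'=(P'+B)\frac{\sin\theta}\theta-B\cos\theta.$$
On $[1,\sqrt E]$ we have $B\le0$ and $P'+B=\chi'/z\ge2E/(E^2-1)\ge15/8$. So $F'\ge\frac{15}8\sin1>1$.

For $s=z^2\ge E$ we have $0\le B<1$ and $H\ge(1-\frac1{3s})(P'^2+sB^2)$. We therefore need
$$Y:=P'^2+sB^2>1+\frac1{3s-1}.$$
Direct substitution, followed by $E\le5/3$, gives
$$P'=B+\frac{2s(1-B^2)}{s^2-1}=\frac{(1-B)^2}{E-1}+\frac{(1+B)^2}{E+1}-B\ge\frac53-2B+\frac{15}8\Big(B-\frac13\Big)^2.$$

- If $s\le2$, then $P'\ge B+\frac43(1-B^2)$. This is at least $4/3$ for $B\le3/4$, and at least $1$ otherwise. So $Y>3/2$.
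- If $2\le s\le3$, then $P'\ge B+\frac34(1-B^2)\ge1$ for $B\ge1/3$, and $P'\ge\frac53-2B$ for $B\le1/3$. In both cases $Y\ge11/9>6/5$.
- If $s\ge3$, then $P'+2B\ge5/3$ and the Cauchy–Schwarz inequality give $Y\ge25/21>9/8$. ∎

## 6 Conclusion

For localized sources, the Fourier convergence factor does not decide whether the classical Schwarz method for elastic waves converges on compact sets. On two half-spaces this is decided by the number $\Theta$, apart from finitely many values of $\omega\delta$ for each material with $C_p>\pi C_s$. The method always converges locally for $\nu\le1/4$, and it diverges pointwise in a band of frequencies for $\nu\ge1/3$. When $\Theta\le1$, under-relaxation gives geometric local convergence outside a countable set of frequencies.

These results concern the continuous iteration in a homogeneous unbounded medium. Amplified modes still grow, so the convergence need not be uniform along the interface. An outer boundary can send these modes back, and our results do not conflict with the divergence observed on a rectangle in [2]. It remains open which truncations and discretizations preserve the convergence proved here.
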